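# Separating populations with wide data and linked markers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many individuals $n$ and binary markers $K$ are needed to partition a sample from $k$ populations when the markers are dependent. Each population is a Markov random field on a graph of bounded degree, and no decay of correlations is assumed. The markers have average quality $\gamma$. Exact classification requires $K\gamma\gtrsim\log n$, and the remaining requirement depends on what is known. If the graph is given, it is $nK\gamma^2\gtrsim\log n$, as for independent markers, and a spectral algorithm attains it. If the graph is unknown, markers no longer compensate for a small sample: on wide data, $n\gtrsim(\log K)/\gamma$ is necessary and sufficient. In polynomial time $n\gtrsim(\log K)/\gamma^2$ suffices, and the second factor $1/\gamma$ is unavoidable for statistical query algorithms.

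**Contents:** 1. Introduction. 2. A simple algorithm using matched pairs. 3. The algorithm SIEVE. 4. Lower bounds. References. Appendices A and B.

## 1. Introduction

Suppose that $n$ individuals have been typed at $K$ genetic markers, with $K$ much larger than $n$, and that we wish to group them by population of origin. Blum, Coja-Oghlan, Frieze and Zhou (2009) asked how much data this takes when every marker is only slightly informative. In particular, they asked whether more markers can always make up for fewer individuals.

Their model has independent markers. Real markers are in linkage disequilibrium, and long-range dependence can dominate the leading principal components (Price et al., 2008). We answer the question for dependent markers. The answer turns on whether one knows which markers are linked.

**Statistical Model:** The *map* is a graph $G$ on the markers $\{1,\dots,K\}$ with maximum degree at most $d$. Let $\partial j$ be the set of neighbors of $j$. The populations are distributions $P_1,\dots,P_k$ on $\{0,1\}^K$, $k\ge2$, such that
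$$p_s^j(x)=P_s\big[x_j=1\mid x_l,\ l\ne j\big]$$
depends only on $x_{\partial j}$ and lies in $[\eta,1-\eta]$. This includes Ising models at any fixed temperature, higher-order interactions, and arbitrarily weak edges. Populations with different graphs are covered by taking the union.

The input consists of $n$ independent unlabeled individuals, of whom $N_s\ge\omega n$ come from $P_s$. The population of individual $u$ is denoted $s(u)$. The divergence $\gamma$ is defined by
$$\Gamma_{st}=\sum_{j=1}^K\|p_s^j-p_t^j\|_\infty^2,\qquad \Gamma=\min_{s\ne t}\Gamma_{st},\qquad \gamma=\Gamma/K. \tag{1.1}$$

The parameters $k,d,\eta,\omega$ are fixed and known, and $K\ge2$. The letters $c,C,n_0$ denote positive constants that depend only on these four parameters and may change between occurrences.

For $d=0$ the markers are independent and $\gamma$ is the divergence of Blum et al., whose result reads as follows.

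**Theorem 1.1** (Blum et al., 2009). *Let $d=0$. If $K>n\log n$, $\gamma>K^{-2}$ and $n\ge C/\gamma$, a polynomial time algorithm separates the populations with high probability.*

Their simulations suggested that the condition $n\ge C/\gamma$ is not fundamental. For independent markers this has since been confirmed; see Section 1.1.

**A Spectral Approach:** Dependence creates two difficulties. Different populations may have identical allele frequencies. Also, a single population may have several *phases*, as a ferromagnet does, and these look like separate clusters. If the map is known, neither difficulty costs more than a constant factor.

**Theorem 1.2** (Known map).

*(a) Suppose that $G$ is given and all $N_s\ge2$. Let $0<\delta<1$. If*
$$K\gamma\ge C\log(n/\delta)\quad\text{and}\quad nK\gamma^2\ge C\log(n/\delta),$$
*then Procedure* CONTRAST *finds the correct partition in polynomial time with probability at least $1-\delta$.*

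*(b) Let $k=2$, $d=0$, $\eta=1/4$, $\gamma\le1/4$, and let $n\ge n_0$ be even. If $\min(K\gamma,nK\gamma^2)\le c\log n$, then every algorithm fails with probability at least $1/2$ on some balanced instance of divergence $\gamma$.*

Thus two individuals per population suffice, given enough markers.

**An Unknown Map:** Without the map the situation changes. The condition $n\ge C/\gamma$ of Theorem 1.1 becomes necessary, and has to be strengthened by a logarithm.

**Theorem 1.3** (Unknown map).

*(a) If $K\gamma\ge C\log n$ and $n\gamma\ge C\log K$, then an exhaustive search that is not given $G$ finds the correct partition with probability at least $1-1/(nK)$.*

*(b) Let $k=2$, $d=6$, $\omega=1/4$, and let $\eta$ be a small absolute constant. Suppose that $\gamma\le c$, that $n_0\le n\le cK/\log^2K$, and that*
$$n\gamma\le c\log K .$$
*Then every algorithm that is not given $G$ misclassifies at least $n/5$ individuals, with probability at least $1/3$, on some instance of divergence at least $\gamma$.*

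Efficient algorithms pay a further price. To state it, recall the statistical query model of Feldman et al. (2017). Given a function $\phi$ with values in $[0,1]$, the oracle $\mathrm{VSTAT}(m)$ returns its mean $p$ under the mixture, up to an error $\max\{1/m,\sqrt{p(1-p)/m}\}$. The number $m$ plays the role of the sample size.

**Theorem 1.4** (Unknown map, polynomial time).

*(a) If $K\gamma\ge C\log n$ and $n\gamma^2\ge C\log K$, then the polynomial time algorithm* SIEVE*, which is not given $G$, finds the correct partition with probability at least $1-1/(nK)$.*

*(b) Let $k=2$, $d=2$, $\eta=1/4$. For every integer $a\ge1$ there is $c_a>0$ such that the following holds for $\gamma\le c_a$ and large $K$. Consider any algorithm that makes at most $K^a$ queries to $\mathrm{VSTAT}(c_a/\gamma^2)$ and outputs a classifier. For some equal-weight mixture of divergence at least $\gamma$ and some valid oracle, the classifier has error at least $0.4$ with probability at least $1/2$.*

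None of the three algorithms needs to know $\gamma$.

**Summary and Future Direction:** In addition to $K\gamma\gtrsim\log n$, the requirements are as follows.

| Setting | Sufficient | Necessary |
|---|---|---|
| Known map | $nK\gamma^2\gtrsim\log n$ | the same |
| Unknown map | $n\gtrsim(\log K)/\gamma$ | the same, when $n\lesssim K/\log^2K$ |
| Unknown map, polynomial time | $n\gtrsim(\log K)/\gamma^2$ | sample size $\gtrsim1/\gamma^2$ for statistical queries |

The last lower bound concerns a restricted model of computation, and it leaves a factor $\log K$ open. Our constants grow quickly with $d$, and the exponent in the running time of SIEVE depends on $k,d,\eta,\omega$. It would be useful to have a practical algorithm for an unknown map, and to allow hidden variables.

**Outline of the paper:** Section 1.1 reviews earlier results. Section 2 proves Theorem 1.2(a). Section 3 proves Theorems 1.3(a) and 1.4(a). Section 4 contains the three lower bounds. Two estimates that use standard methods are proved in the appendices.

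### 1.1. Related work

For independent markers, the tradeoff between $n$ and $K$ was studied by Chaudhuri et al. (2007) and Blum et al. (2009). Rates of the form in Theorem 1.2 were later obtained for Gaussian and sub-Gaussian mixtures by Giraud and Verzelen (2019), Ndaoud (2022) and Abbe, Fan and Wang (2022). The last two papers also give sharp constants for two Gaussians. We claim no novelty for these rates when $d=0$, and part (b) is included for completeness.

Sub-Gaussian analyses allow dependence, but they need the squared distance between the means to exceed the largest directional variance. In our model the means may coincide, and that variance may be of order $K$.

Lee and Gu (2026) cluster wide categorical data whose coordinates split into independent blocks. They assume a separation of the means that grows with the block size. Anandkumar et al. (2012) learn mixtures of graphical models under rank conditions on the edges, using a variable that is isolated in every component. Neither paper determines the tradeoff between $n$, $K$ and $\gamma$.

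A single field of bounded degree can be learned without decay of correlations (Bresler, Mossel and Sly, 2008; Bresler, 2015; Klivans and Meka, 2017). Quadratic gaps between statistical and computational sample sizes are familiar from sparse principal components (Berthet and Rigollet, 2013).

Several of our tools are borrowed. Conditioning on the complement of an independent set, and scoring a model by its conditional probabilities, go back to Besag (1974, 1975). Comparison within strata is the idea of Mantel and Haenszel (1959). We delete the diagonal of a Gram matrix, as Ndaoud and Abbe et al. do. Section 3.3 uses Maurey's sampling argument (Pisier, 1981), and removes noise by regression on the other coordinates, as in Batson and Royer (2019). The geometric sequence of scales follows Blum et al. Appendix B combines Peierls' argument with the swapping argument of van den Berg (1993).

## 2. A simple algorithm using matched pairs

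We use the following fact throughout.

**Fact 2.1.** *Let $B_1,B_2,\dots$ be disjoint sets of markers with no edge between different sets. Under $P_s$, given the markers outside their union, the vectors $x_{B_i}$ are independent. Every pattern on a set $S\subseteq B_i$ has conditional probability at least $\eta^{|S|}$.*

The first assertion is the global Markov property of a positive field. The second holds because the probability that $x_j=1$, given any other markers, is an average of values of $p_s^j$.

The idea of the algorithm is to compare two individuals at a marker only when they agree on all its neighbors. If they belong to one population, the difference then has mean zero, whatever their phases.

Color the markers greedily with $(d+1)^3$ colors, so that markers of one color are at distance at least $4$. For a color class $I$ and an ordered pair $e=(u,v)$ of individuals, define a vector $z_e$ by
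$$z_e(j,a)=\mathbf 1\{x_{u,\partial j}=x_{v,\partial j}=a\}\,(x_{uj}-x_{vj}),\qquad j\in I,\ a\in\{0,1\}^{\partial j}.$$
The *type* of $e$ is $(s(u),s(v))$.

The pairs in a set of $m$ individuals can be divided into at most $m$ matchings: number the individuals, and group the pairs by their sum modulo $m$. We orient pairs arbitrarily. Put $\ell=C_1\log(n/\delta)$ and $T=C_0\sqrt{q+\ell}$, where $q,C_0,C_1$ are constants fixed below.

**Procedure CONTRAST:** The input is a set $W$ of individuals, initially the whole sample.

- For every pair $e$ in $W$, every color class $I$, and each matching $\mathcal M$ in the division of the pairs of $W\setminus e$:
  1. Let $Z$ have rows $z_f$, $f\in\mathcal M$. Let $H$ be $ZZ^T$ with its diagonal set to zero.
  2. Take eigenvectors $y_i$ for the $q$ largest eigenvalues of $H$, or all eigenvectors if $|\mathcal M|\le q$. Let $\Pi$ be the orthogonal projection on the span of the vectors $Z^Ty_i$.
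  3. Mark $e$ if $\|\Pi z_e\|>T$.
- Form the graph of unmarked pairs on $W$. If it is connected, output $W$. Otherwise recurse on its components.

**Analysis of the Simple Algorithm:** Fix a union of populations $W$, together with $e$, $I$ and $\mathcal M$. Condition on the values, in all individuals, of the markers outside $\bigcup_{j\in I}(\{j\}\cup\partial j)$. Write $z_f=\mu_f+\zeta_f$, where $\mu_f$ is the conditional mean, and correspondingly $Z=S+E$. Put
$$D_{st}=\sum_{j\in I}\sum_a\big(p_s^j(a)-p_t^j(a)\big)^2,$$
and let $\Delta$ be the largest $D_{st}$ among the populations in $W$.

**Lemma 2.2** (Separation Lemma). *The blocks $\zeta_f(j,\cdot)$, for $f\in\mathcal M\cup\{e\}$ and $j\in I$, are conditionally independent, centered, and of norm at most $2$. If $f$ and $f'$ have type $(s,t)$, then*
$$\|\mu_f\|^2\le D_{st},\qquad\langle\mu_f,\mu_{f'}\rangle\ge\eta^{4d}D_{st}.$$

*Proof.* The sets $\{j\}\cup\partial j$, $j\in I$, satisfy the hypothesis of Fact 2.1, and each block of $z_f$ has norm at most $1$. This gives the first assertion. Moreover,
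$$\mu_f(j,a)=w_f(j,a)\big(p_s^j(a)-p_t^j(a)\big),$$
where $w_f(j,a)\in[\eta^{2d},1]$ is the conditional probability that both members of $f$ show the pattern $a$. The inequalities follow. □

The weights $w_f$ depend on the phases, so $S$ need not have small rank. The positivity in Lemma 2.2 will replace a rank condition. The next lemma is proved in Appendix A. Its constants do not depend on $q$.

**Lemma 2.3.** *With conditional probability at least $1-Ce^{-\ell}$,*
$$\|\Pi\zeta_e\|\le C_0\sqrt{q+\ell},\qquad\|E\mu_e\|\le C\sqrt{\Delta(n+\ell)},\qquad\|E\|\le C\sqrt{K+n+\ell},\tag{2.1}$$
$$\|H-SS^T\|\le C\Big(\sqrt{K(n+\ell)}+(n+\ell)+\sqrt{n\Delta(n+\ell)}+\Delta\Big).\tag{2.2}$$

### 2.1. Correctness of classification for the simple algorithm

There are at most $2^k(d+1)^3n^3$ choices of $(W,e,I,\mathcal M)$. For large $C_1$, the bounds of Lemma 2.3 therefore hold for all of them with probability at least $1-\delta$. Assume this from now on.

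Put $R=\min(\Gamma,n\Gamma^2/K)$. By taking the constant in Theorem 1.2(a) large, we can make $R/\ell$ exceed any prescribed constant.

**Lemma 2.4.** *Suppose that $\Delta\ge\Gamma/(d+1)^3$ for the class $I$, and that $e$ has type $(s,t)$ with $D_{st}\ge\Delta/k^2$. Then $e$ is marked.*

*Proof.* Some matching $\mathcal M$ contains at least $(N_s-1)(N_t-1)/n\ge\omega^2n/4$ pairs joining populations $s$ and $t$. Let $b_f$ be $1$ if $f\in\mathcal M$ has type $(s,t)$, $-1$ if it has type $(t,s)$, and $0$ otherwise. By Lemma 2.2,
$$\langle\mu_e,S^Tb\rangle\ge\kappa n\Delta,\qquad\kappa=\eta^{4d}\omega^2/(4k^2).$$
Write $b=b'+b''$, where $b'$ is the projection of $b$ on the span of the $y_i$. Both parts have norm at most $\sqrt n$. Note also that
$$\frac{n+\ell}{n\Delta}\le\frac{C\ell}R,\qquad\frac{K(n+\ell)}{(n\Delta)^2}\le\frac{C\ell}R.\tag{2.3}$$

Put $\varepsilon=\kappa^2/48$. We claim that $\|S^Tb''\|^2\le3\varepsilon n^2\Delta$. If $|\mathcal M|\le q$, then $b''=0$. Otherwise $n>q$, and for a large enough constant $q\ge1/\varepsilon$, (2.2) and (2.3) give $\|H-SS^T\|\le\varepsilon n\Delta$. The trace of $SS^T$ is at most $n\Delta$, so Weyl's inequality gives $\lambda_{q+1}(H)\le2\varepsilon n\Delta$. Hence $b''^TSS^Tb''\le3\varepsilon n\Delta\|b''\|^2$, as claimed.

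The vector $v=Z^Tb'$ lies in the range of $\Pi$. By the claim, (2.1) and (2.3),
$$\langle\mu_e,v\rangle=\langle\mu_e,S^Tb\rangle-\langle\mu_e,S^Tb''\rangle+\langle E\mu_e,b'\rangle\ge\kappa n\Delta/2,$$
$$\|v\|\le\sqrt n\,(\|S\|+\|E\|)\le C\big(n\sqrt\Delta+\sqrt{nK}\big).$$
Therefore
$$\|\Pi\mu_e\|\ge c\min\big(\sqrt\Delta,\ \Delta\sqrt{n/K}\big)\ge c\sqrt R>2T.$$
Since $\|\Pi\zeta_e\|\le T$, the pair is marked. □

*Proof of Theorem 1.2(a).* A pair within one population has $\mu_e=0$, so by (2.1) it is never marked. Hence no population is ever split.

Suppose that $W$ contains at least two populations. Then some color class has $\Delta\ge\Gamma/(d+1)^3$. For this class, every unmarked pair has $\sqrt{D_{st}}<\sqrt\Delta/k$ by Lemma 2.4. Since $\sqrt{D_{st}}$ satisfies the triangle inequality, two populations with $D_{st}=\Delta$ lie in different components. Thus $W$ is split, and the recursion ends with the correct partition. □

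## 3. The algorithm SIEVE

### 3.1. Preliminaries

A *table* is a tuple $f=(f^1,\dots,f^K)$ of functions from $\{0,1\}^K$ to $[0,1]$. Each $f^j$ depends only on a specified set $S_j$ of at most $d$ markers, with $j\notin S_j$. The table is *regular* if each marker lies in at most $d$ of the sets $S_j$. Every $p_s$ is a regular table. We use the norm and loss
$$\|g\|^2=\sum_j\|g^j\|_\infty^2,\qquad\Lambda(f,x)=\sum_j\big(x_j-f^j(x)\big)^2 .$$
In particular, $\|p_s-p_t\|^2=\Gamma_{st}$.

**Lemma 3.1.** *Let $x\sim P_s$ and $\xi_j=x_j-p_s^j(x)$.*

*(a) Suppose that each $g^j$ depends on at most $2d$ markers, none of them $j$. Then $\mathbf E\exp(\lambda\sum_j\xi_jg^j)\le\exp(C\lambda^2\|g\|^2)$ for all real $\lambda$. In particular, $\mathbf E(\sum_j\xi_jg^j)^2\le C\|g\|^2$.*

*(b) There is a constant $\lambda_0>0$ such that, for every regular table $f$, the variable $X=\Lambda(f,x)-\Lambda(p_s,x)$ satisfies*
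$$\mathbf Ee^{-\lambda_0X}\le e^{-c\|f-p_s\|^2},\qquad\mathbf Ee^{\lambda_0X}\le e^{C\|f-p_s\|^2}.$$

*Proof.* (a) Join each $j$ to $\partial j$ and to the arguments of $g^j$. Every subgraph of this graph has average degree at most $6d$, so it has a proper coloring with $6d+1$ colors. Given the markers outside one class, the $g^j$ of that class are fixed, and the $\xi_j$ are independent, centered and bounded by $1$. Apply Hoeffding's lemma to each class and combine the classes by Hölder's inequality.

(b) Put $g=f-p_s$ and $Q=\sum_jg^j(x)^2$. Then $X=Q-2\sum_j\xi_jg^j$. The second bound follows from (a) and $Q\le\|g\|^2$.

By regularity, each set $S_j\cup\partial j$ meets or is adjacent to only boundedly many others. So there is a set $J$ of indices for which these sets are disjoint and nonadjacent, and $\sum_{j\in J}\|g^j\|_\infty^2\ge c\|g\|^2$. By Fact 2.1, the variables $|g^j(x)|$, $j\in J$, are conditionally independent, and each attains its maximum with probability at least $\eta^{2d}$. Hence $\mathbf Ee^{-2\lambda Q}\le e^{-c\lambda\|g\|^2}$ for $0\le\lambda\le1/2$. By Cauchy–Schwarz and (a),
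$$\mathbf Ee^{-\lambda X}\le\exp\big((-c\lambda+C\lambda^2)\|g\|^2\big).$$
Take $\lambda_0$ small. □

A single individual can therefore select a good table from a list.

**Corollary 3.2.** *Let $\mathcal L$ be a fixed list of regular tables, containing some $f^\circ$ with $\|f^\circ-p_s\|^2\le\beta$. Let $x\sim P_s$. With probability at least $1-2e^{-\ell}$, every minimizer $f$ of $\Lambda(\cdot,x)$ over $\mathcal L$ satisfies*
$$\|f-p_s\|^2\le C(\beta+\ell+\log|\mathcal L|).$$

*Proof.* By Markov's inequality and a union bound, with this probability $\lambda_0X(f^\circ)\le C\beta+\ell$, and $\lambda_0X(f)\ge c\|f-p_s\|^2-\ell-\log|\mathcal L|$ for all $f\in\mathcal L$. □

The hypotheses of Theorem 1.3(a), and hence those of Theorem 1.4(a), imply
$$\min(\Gamma,n)\ge C'\log(nK),\tag{3.1}$$
where $C'$ can be made arbitrarily large. For $\Gamma$, use $\Gamma\ge C\log n$ if $n\ge\sqrt K$, and $n\Gamma\ge CK\log K$ otherwise. For $n$, use $\gamma\le1$.

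Assign the individuals independently and uniformly to three parts $A_1,A_2,A_3$, with indices taken modulo $3$. By (3.1), with probability at least $1-(nK)^{-3}$ each part contains at least $\omega n/6$ members of each population. We condition on such a split.

*Proof of Theorem 1.3(a).* There are at most $e^{CK\log K}$ regular tables whose values are multiples of $1/K$. For each part $A_i$, choose a $k$-tuple $\mathbf f$ of them minimizing $\sum_{u\in A_i}\min_b\Lambda(f_b,x_u)$. Equivalently, $\mathbf f$ minimizes
$$Y(\mathbf f)=\sum_{u\in A_i}\Big(\min_b\Lambda(f_b,x_u)-\Lambda(p_{s(u)},x_u)\Big).$$
Rounding the true tables gives a tuple with $Y\le2n$.

Fix a small constant $\varepsilon$. Call $\mathbf f$ *bad* if $\min_b\|f_b-p_s\|^2>\varepsilon\Gamma$ for some $s$. For a bad tuple, Lemma 3.1(b) gives $\mathbf Ee^{-\lambda_0Y}\le k^ne^{-c\varepsilon n\Gamma}$. So the probability that some bad tuple has $Y\le2n$ is at most
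$$\exp(Cn+CK\log K-c\varepsilon n\Gamma)\le(nK)^{-3}.$$

Now let each $u\in A_{i+1}$ choose the table $f_u$ of least loss from the tuple computed on $A_i$. By Corollary 3.2 with $\ell=4\log(nK)$, and by (3.1), all individuals satisfy $\|f_u-p_{s(u)}\|\le\sqrt\Gamma/10$ with the required probability. The distances $\|f_u-f_v\|$ are then at most $\sqrt\Gamma/5$ within populations and at least $4\sqrt\Gamma/5$ between them. Single linkage recovers the partition. □

### 3.2. Description of the algorithm

To avoid exhaustive search, we build a short list of tables. The score $\Lambda(p_t,x)-\Lambda(p_s,x)$ separates $P_s$ from $P_t$, but it has $K$ unknown terms. We guess a constant number of these terms. Suitably rescaled, their sum is close to the whole score, apart from a very large noise. This noise is orthogonal to every function of the other markers, so a regression on those markers removes it.

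Let $\chi_S(x)=\prod_{j\in S}(2x_j-1)$. For a scale $\Delta\in[1,K]$, put
$$B=2^{d+1}k^2\sqrt{K/\Delta},\qquad\mathcal P=\Big\{\sum_{|S|\le d+1}c_S\chi_S:\ \sum_S|c_S|\le B\Big\}.$$
Let $L$ be a large constant.

**Algo 3.3.** LIST$(A,A',\Delta)$

*Input:* Disjoint sets $A,A'$ of individuals and a scale $\Delta$. *Output:* A list of regular tables.

1. Consider every set $J$ of at most $L$ markers, and every $y\in\mathcal P$ with at most $2^{d+1}L$ nonzero coefficients, all multiples of $1/K$. Among the $h\in\mathcal P$ that do not involve the markers in $J$, minimize the average of $(y-h)^2$ over $A$, to within $1/K$. Let $\mathcal H$ be the set of solutions.
2. Consider every intersection $\mathcal E$ of at most $k-1$ events $\{h>0\}$ with $h\in\mathcal H$, including the sure event. For each $j$, choose $S_j$ and $f^j$ minimizing the average of $\mathbf 1_{\mathcal E}(x_j-f^j)^2$ over $A'$.
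3. In each such table, simultaneously for all $j$, fix to $0$ every argument $l$ of $f^j$ for which $j\notin S_l$. Output the resulting tables.

After Step 3 the relation "$l$ is an argument of $f^j$" is symmetric, so the tables are regular. Step 1 solves $K^{O(1)}$ convex quadratic programs. Hence the list has size $K^{O(1)}$ and is computed in polynomial time.

**Algo 3.4.** SIEVE

Start with a single group containing everyone, and with $\Delta=K$. While there are fewer than $k$ groups and $\Delta\ge1$:

1. For each group $W$ and each $u\in W\cap A_i$, let $f_u$ minimize $\Lambda(\cdot,x_u)$ over LIST$(W\cap A_{i+1},W\cap A_{i+2},\Delta)$.
2. Join $u,v\in W$ if $\|f_u-f_v\|\le\sqrt\Delta/(4k)$, and replace $W$ by its connected components.
3. Divide $\Delta$ by $4$.

**Lemma 3.5.** *For every $\varepsilon>0$ there are constants $L$ and $C_\varepsilon$ with the following property. Let $W$ be a union of populations among which all $\Gamma_{st}\le\Delta$. Let $A,A'$ be its intersections with two different parts. Suppose that*
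$$C_\varepsilon\le\Delta\le K,\qquad n(\Delta/K)^2\ge C_\varepsilon\log(nK).$$
*Then with probability at least $1-(nK)^{-3}$, for every population $s$ in $W$,* LIST$(A,A',\Delta)$ *contains a table with $\|f-p_s\|^2\le\varepsilon\Delta$.*

The proof is in Section 3.3.

*Proof of Theorem 1.4(a).* The hypotheses give $n\gamma^2\ge C'\log(nK)$ with $C'$ large. This is immediate if $n\le K^4$. Otherwise, $\gamma\ge1/K$ gives $n\gamma^2\ge\sqrt n$. So Lemma 3.5 applies at every scale $\Delta\ge\Gamma$.

Choose $\varepsilon$ small, and apply Corollary 3.2 with $\ell=4\log(nK)$. Take a union bound over the scales $\Delta=K4^{-i}\ge\Gamma$, the sets $W$ allowed in Lemma 3.5, and the individuals $u\in W$. By (3.1), with the required probability we always have
$$\|f_u-p_{s(u)}\|\le\sqrt\Delta/(8k).$$

We show by induction that every group is a union of populations with all $\Gamma_{st}\le\Delta$. This holds initially. If it holds and there are fewer than $k$ groups, then $\Delta\ge\Gamma$, so the last display applies. Members of one population are then joined. Joined individuals belong to populations at distance at most $\sqrt\Delta/(2k)$. Thus each new group has diameter at most $\sqrt\Delta/2$, which completes the induction.

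The algorithm therefore stops with the $k$ populations, at the latest when $\Delta$ falls below $\Gamma$. □

### 3.3. Proof of Lemma 3.5

For a set of individuals, let $r$ be a population drawn according to the proportions in that set, and let $x\sim P_r$. Put $\xi_j=x_j-p_r^j(x)$. In both $A$ and $A'$, every population of $W$ has weight at least $\omega/6$.

By Hoeffding's inequality, with probability at least $1-(nK)^{-3}$ the following averages are within $\tau=O(\sqrt{\log(nK)/n})$ of their expectations:

- over $A$, all $\chi_S$ with $|S|\le2d+2$;
- over $A'$, all $\mathbf 1_{\mathcal E}\mathbf 1\{x_S=a\}$ with $|S|\le d+1$ and $\mathcal E$ as in Step 2.

For the second family we condition on the data in $A$, which determine the events $\mathcal E$. We will choose constants in the order $\alpha,\beta,L,C_\varepsilon$. The last choice makes $1/\Delta$ and $\tau K/\Delta$ as small as we wish.

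**Lemma 3.6.** *Let $\beta>0$, and let $L$ and then $C_\varepsilon$ be large. For any populations $s\ne t$ in $W$, put*
$$\varphi(x)=\frac{\Lambda(p_t,x)-\Lambda(p_s,x)}{2\Delta}.$$
*Then some $h\in\mathcal H$ has $\|h-\varphi\|_2\le\beta$, where the $L^2$ norm refers to the mixture of $A$.*

*Proof.* Put $g^j=p_s^j-p_t^j$ and $\bar p^j=(p_s^j+p_t^j)/2$. Then $\varphi=\sum_j\psi_j$, where
$$\psi_j=\frac{(x_j-\bar p^j)g^j}\Delta=m_j+\frac{\xi_jg^j}\Delta,\qquad m_j=\frac{(p_r^j-\bar p^j)g^j}\Delta .$$
By Lemma 3.1(a), $\|\varphi-\sum_jm_j\|_2\le C/\sqrt\Delta$.

Let $\Delta_j$ be the largest value of $\|p_b^j-p_{b'}^j\|_\infty^2$ over populations $b,b'$ in $W$. Let $\pi_j$ be probabilities proportional to $\Delta_j+\Delta/K$. The normalizing sum is at most $k^2\Delta$, so
$$\frac{|m_j|}{\pi_j}\le k^2,\qquad\frac{|\psi_j|}{\pi_j}\le\frac{k^2\sqrt{\Delta_j}}{\Delta_j+\Delta/K}\le k^2\sqrt{K/\Delta}.\tag{3.2}$$
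Since $\psi_j$ involves at most $d+1$ markers, $\psi_j/\pi_j\in\mathcal P$. By convexity, every partial sum of the $\psi_j$ also lies in $\mathcal P$.

Draw $j_1,\dots,j_L$ independently from $\pi$, and put
$$\bar m=\frac1L\sum_i\frac{m_{j_i}}{\pi_{j_i}},\qquad\bar y=\frac1L\sum_i\frac{\psi_{j_i}}{\pi_{j_i}}.$$
By (3.2), the expectation of $\|\bar m-\sum_jm_j\|_2^2$ over the draw is at most $k^4/L$. Fix a draw that meets this bound, and let $J=\{j_1,\dots,j_L\}$. Round the coefficients of $\bar y$ toward zero to multiples of $1/K$, and call the result $y$. The pair $(J,y)$ is tried in Step 1.

Put $m=\bar m+y-\bar y$. Then
$$\|\varphi-m\|_2\le C/\sqrt\Delta+k^2/\sqrt L+2^{d+1}L/K.\tag{3.3}$$
The difference $y-m$ is a linear combination of the $\xi_jg^j$ with $j\in J$. Each $\xi_j$ is centered given $r$ and the other markers. So $y-m$ is orthogonal to every $h$ that does not involve $J$, and for such $h$ the quantity
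$$\|y-h\|_2^2-\|m-h\|_2^2$$
does not depend on $h$.

The empirical objective in Step 1 is within $4B^2\tau$ of $\|y-h\|_2^2$. The function $\varphi_J=\sum_{j\notin J\cup\partial J}\psi_j$ is feasible, and $|\varphi-\varphi_J|\le L(d+1)/\Delta$. The computed solution therefore satisfies
$$\|h-m\|_2^2\le\|\varphi_J-m\|_2^2+8B^2\tau+1/K .$$
Since $B^2\tau=C\tau K/\Delta$ and $K\ge\Delta$, the lemma follows from (3.3). □

Now fix a population $s$ in $W$ and a small constant $\alpha\le\eta^{2d}/2$. Call a population $t$ in $W$ *far* if $\Gamma_{st}\ge\alpha\Delta$.

**Corollary 3.7.** *Some event $\mathcal E$ in Step 2 has $P_s(\mathcal E)\ge1-\alpha$ and $P_t(\mathcal E)\le\alpha$ for every far $t$.*

*Proof.* Let $t$ be far. By Lemma 3.1(b), we have $\varphi\ge c\alpha$ under $P_s$ and $\varphi\le-c\alpha$ under $P_t$, each except with probability $e^{-c\alpha\Delta}$. For the function $h_t$ of Lemma 3.6, Markov's inequality gives
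$$P_s(h_t\le0),\ P_t(h_t>0)\ \le\ e^{-c\alpha\Delta}+C\beta^2/\alpha^2\ \le\ \alpha/k,$$
if $\beta$ is small and $\Delta$ is large. Take $\mathcal E=\bigcap_{t\text{ far}}\{h_t>0\}$. □

*Proof of Lemma 3.5.* Let $f$ be the table fitted on this event in Step 2, and put $g=f-p_s$. Expectations now refer to a fresh pair $(r,x)$ from the mixture of $A'$. Comparing $f^j$ with the candidate $p_s^j$ and summing over $j$ gives
$$\mathbf E\,\mathbf 1_{\mathcal E}\sum_j(g^j)^2\le2\,\mathbf E\,\mathbf 1_{\mathcal E}\sum_j\xi_jg^j+2\,\mathbf E\,\mathbf 1_{\mathcal E}\sum_j(p_r^j-p_s^j)g^j+C\tau K .$$
By Fact 2.1, the left side is at least $(\omega/6)(\eta^{2d}-\alpha)\|g\|^2$. By Lemma 3.1(a), the first term on the right is at most $C\|g\|$. By Corollary 3.7, the second is at most
$$2\|g\|\,\mathbf E\,\mathbf 1_{\mathcal E}\sqrt{\Gamma_{rs}}\le4\|g\|\sqrt{\alpha\Delta}.$$
Hence
$$\|g\|^2\le C(1+\alpha\Delta+\tau K).\tag{3.4}$$

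It remains to control Step 3. Let $\iota_{jl}$ be the largest change in $p_s^j$ caused by flipping marker $l$. Changing $x_l$ from $0$ to $1$ changes the log-odds of $p_s^j$ by the conditional log odds ratio of the pair $(j,l)$. This quantity is symmetric in $j$ and $l$. Since all probabilities lie in $[\eta,1-\eta]$, it follows that $\iota_{jl}\le C\iota_{lj}$.

If Step 3 removes $l$ from $S_j$, then $f^l$ does not depend on $j$, and so $\iota_{lj}\le2\|g^l\|_\infty$. Also $\iota_{jl}=0$ unless $l\in\partial j$. The output table $\tilde f$ thus satisfies
$$\|\tilde f^j-p_s^j\|_\infty\le\|g^j\|_\infty+C\sum_{l\in\partial j}\|g^l\|_\infty .$$
Therefore $\|\tilde f-p_s\|^2\le C\|g\|^2$. By (3.4), this is at most $\varepsilon\Delta$ for small $\alpha$ and large $C_\varepsilon$. □

## 4. Lower bounds

In this section markers take values $\pm1$, and individual $u$ has a label $\sigma_u=\pm1$. Markers left over from a construction are independent and uniform.

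### 4.1. Proof of Theorem 1.2(b)

Let $\theta=\sqrt\gamma$. Draw a uniform sign $\xi_j$ for each marker, and let $x_{uj}$ have mean $\theta\sigma_u\xi_j$. Fix a balanced labeling. Exchanging individual $1$ with an individual $v$ of the other population gives $n/2$ different partitions.

Consider one marker. The other $n-2$ individuals have the same law before and after the exchange. Let $b$ be the conditional mean of $\xi_j$ given their values. The conditional law of the two remaining values is
$$\tfrac14\big(1+\theta b(\sigma_1x_1+\sigma_vx_v)+\theta^2\sigma_1\sigma_vx_1x_v\big)\ge\tfrac1{16}.$$
The exchange alters only the term containing $b$. So the Kullback–Leibler divergence between the two laws is at most $C\theta^2\mathbf Eb^2$.

By Pinsker's inequality, $\mathbf Eb^2$ is at most twice the mutual information between $\xi_j$ and the other values. Hence $\mathbf Eb^2\le\min(1,2n\theta^2)$. The divergence over all markers is therefore at most $C\min(K\gamma,nK\gamma^2)$. Fano's inequality for $n/2$ hypotheses completes the proof. □

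### 4.2. Proof of Theorem 1.3(b)

We construct a single population that imitates a mixture of two. It consists of *drivers*, which form a ferromagnet, and *satellites*, each weakly linked to three drivers. The links transmit the phase of the ferromagnet, but reveal almost nothing about any single driver.

The hypotheses force $K$ to be large. Let $M=2\lfloor K/6\rfloor$. The following lemma is proved in Appendix B.

**Lemma 4.1.** *There are a cubic graph on $M$ vertices, two Ising measures $\mu_0,\mu_+$ on it with couplings and fields bounded by an absolute constant, and a distribution $\nu$ on $\{\pm1\}^M$, such that:*

1. *$\mu_0$ is within $2e^{-M}$ in total variation of the law of $\sigma x$, where $x\sim\nu$ and $\sigma$ is an independent uniform sign.*
2. *$\mathrm{TV}(\mu_+^{\otimes n},\nu^{\otimes n})\le C\sqrt{n\log^2M/M}+3n/M^2$.*
3. *$m_a:=\mathbf E_\nu x_a\ge1/2$ for every vertex $a$.*
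4. *If $|F|\le1$ and $F$ depends only on vertices at distance at least $\ell$ from $a$, then $|\mathrm{Cov}_\nu(x_a,F)|\le C3^{-100\ell}$.*

A *gadget* has $M$ drivers and $\lfloor M/6\rfloor$ satellites. Put $\theta=\sqrt{20\gamma}$, which we may assume is at most $1/14$. Put $z_a=x_a/m_a$. For a triple $T=(a,b,c)$ of drivers, define
$$g_T(x)=\tfrac12(z_a+z_b+z_c-z_az_bz_c).$$
This function is odd and bounded by $7$. In terms of the centered variables $\tilde z=z-1$, it equals $1+\rho_T$, where
$$\rho_T=-\tfrac12\big(\tilde z_a\tilde z_b+\tilde z_a\tilde z_c+\tilde z_b\tilde z_c+\tilde z_a\tilde z_b\tilde z_c\big).\tag{4.1}$$
The proof depends on the absence of linear terms in (4.1).

We define three laws on a gadget. In each, the satellites are independent given the drivers.

- Under $Q_\sigma$, the drivers are $\sigma x$ with $x\sim\mu_+$, and every satellite has mean $\theta\sigma$.
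- Under the ideal law $\mathcal I_\sigma$, the same holds with $\nu$ in place of $\mu_+$.
- Under $R_{\mathbf T}$, where $\mathbf T=(T_i)$ is a sequence of disjoint triples, the drivers are $x\sim\mu_0$, and satellite $i$ has mean $\theta g_{T_i}(x)$.

Both $Q_\sigma$ and $R_{\mathbf T}$ satisfy our model with $d=6$ and an absolute constant $\eta$.

**Lemma 4.2.** *Let $\mathbf T$ be uniformly random, and let $n\theta^2\le c\log M$. Then the total variation distance between $\mathbf E_{\mathbf T}R_{\mathbf T}^{\otimes n}$ and $\big(\frac12\mathcal I_++\frac12\mathcal I_-\big)^{\otimes n}$ is at most $CM^{-1/4}+2ne^{-M}$.*

*Proof.* At a cost of $2ne^{-M}$, we may assume that the drivers of individual $u$ are $\sigma_ux_u$, with independent uniform signs $\sigma_u$ and independent $x_u\sim\nu$. Condition on these variables. Under the ideal law, each satellite column $y\in\{\pm1\}^n$ has the product law $\mathcal Q$ with means $\theta\sigma_u$.

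By the chain rule and convexity, the divergence of the satellite columns from their ideal law is at most $\sum_i\mathbf E\chi_i^2$. Here $\chi_i^2$ is the chi-square divergence from $\mathcal Q$ of the law of column $i$, given the drivers and $T_1,\dots,T_{i-1}$. Relative to $\mathcal Q$, this law has density
$$\mathbf E_T\prod_u\Big(1+\frac{\theta\sigma_uy_u\,\rho_T(x_u)}{1+\theta\sigma_uy_u}\Big),$$
where $T$ is a uniform triple of unused drivers. At least $M/2$ drivers are unused. Squaring, and averaging over $y$ and the $x_u$, gives
$$1+\mathbf E\chi_i^2=\mathbf E\Big(1+\frac{\theta^2}{1-\theta^2}\,\kappa(T,T')\Big)^n,\qquad\kappa(T,T')=\mathbf E_\nu\,\rho_T\rho_{T'},$$
where $T,T'$ are independent given the unused set.

Call two vertices *close* if their distance is less than $\lceil\frac1{10}\log_3M\rceil$. Each vertex is close to at most $CM^{1/10}$ vertices. Hence the probability that two or more of the $15$ pairs of entries of $(T,T')$ are close is at most $CM^{-9/5}$. In that case we use $|\kappa|\le C$.

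If at most one pair is close, then one of the triples, say $T$, has two entries that are close to none of the other five. By (4.1), every monomial of $\rho_T$ contains the centered variable of one of these entries. Lemma 4.1(4) then gives $|\kappa|\le CM^{-10}$.

Altogether,
$$\mathbf E\chi_i^2\le\big(e^{Cn\theta^2M^{-10}}-1\big)+CM^{-9/5}e^{Cn\theta^2}\le CM^{-3/2}$$
for small $c$. Sum over $i$ and apply Pinsker's inequality. □

*Proof of Theorem 1.3(b).* Use two gadgets, a uniformly random $\mathbf T$, and independent uniform labels. Consider the hypotheses
$$H_1:\ P_\pm=Q_\pm\otimes R_{\mathbf T},\qquad H_2:\ P_\pm=R_{\mathbf T}\otimes Q_\pm .$$
Under either, the divergence is at least $\lfloor M/6\rfloor\theta^2/K\ge\gamma$.

In the ideal experiment, individual $u$ receives independent uniform signs $\sigma_u,\sigma'_u$ and is drawn from $\mathcal I_{\sigma_u}\otimes\mathcal I_{\sigma'_u}$. Recall that $n\le cK/\log^2K$. By Lemmas 4.1(2) and 4.2, the joint law of labels and data under $H_1$ is within $0.05$ of the ideal law of $\sigma$ and the data. The same holds for $H_2$ and $\sigma'$.

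Except with probability $2e^{-n/50}$, the partitions $\sigma$ and $\sigma'$ differ in at least $2n/5$ individuals under either matching of their classes. No output then makes fewer than $n/5$ errors for both. So under one of the hypotheses, the algorithm makes at least $n/5$ errors with probability at least $0.45-e^{-n/50}$.

The labelings with a class smaller than $n/4$ have probability at most $2e^{-n/8}$. Discarding them and fixing the worst remaining instance proves the theorem. □

### 4.3. Proof of Theorem 1.4(b)

We follow the correlation method of Feldman et al. (2017). Let $M=\lfloor K/3\rfloor$ and $\theta=\sqrt{2\gamma}\le1/2$. Divide $3M$ markers into vectors $x,x',y\in\{\pm1\}^M$. An instance is a pair of permutations $(\pi,\rho)$ of $\{1,\dots,M\}$. Relative to the uniform law, $P_\sigma$ has density
$$\prod_j\big(1+\sigma\theta y_jx_{\pi(j)}x'_{\rho(j)}\big)=1+F+\sigma F'.$$
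Here $F$ collects the terms indexed by nonempty sets $J\subseteq\{1,\dots,M\}$ of even size, and $F'$ those of odd size. The map consists of disjoint triangles, and the divergence is at least $\gamma$. Inner products below refer to the uniform law.

Take two independent uniform instances. Call $J$ *common* if $\pi_1J=\pi_2J$ and $\rho_1J=\rho_2J$. Let $Z$ be the number of common sets. By orthogonality of characters,
$$0\le\langle F_1,F_2\rangle\le\theta^4Z,\qquad0\le\langle F'_1,F'_2\rangle\le\theta^2Z.$$

Put $\ell=2a+3$, and let $Z_0$ count the common sets with $\ell\le|J|\le M-\ell$. A given $J$ is common with probability $\binom M{|J|}^{-2}$, so $\mathbf EZ_0\le M/\binom M\ell$.

The common sets are the unions of orbits of the group generated by $\pi_1^{-1}\pi_2$ and $\rho_1^{-1}\rho_2$. Suppose that there are $b>2\ell$ orbits. Then $Z_0$ counts all unions of between $\ell$ and $b-\ell$ orbits, and there are at most $2\ell\binom b\ell\le2\ell Z_0$ other unions. If $b\le2\ell$, then $Z\le4^\ell$. In either case,
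$$Z\le4^\ell+(2\ell+1)Z_0 .$$

Put $\beta^2=(2\ell+1)M/\binom M\ell$, so that $\beta=O_a(K^{-a-1})$. Let $\|\psi\|_2\le1$, and let $\alpha$ be the fraction of instances with $|\langle F,\psi\rangle|>2^{\ell+1}\theta^2$. Sum the functions $F$ of these instances with the signs of $\langle F,\psi\rangle$, and apply Cauchy–Schwarz. This gives
$$4^{\ell+1}\theta^4\alpha^2\le\theta^4(4^\ell\alpha^2+\beta^2),$$
so $\alpha\le\beta$. In the same way, $|\langle F',\psi\rangle|>2^{\ell+1}\theta$ for at most a fraction $\beta$ of the instances.

Fix the random bits of the algorithm, and answer each query $\phi$ by its uniform mean $p_0$. Suppose that this answer is invalid for $\mathrm{VSTAT}(m)$ on some instance, where the true mean is $p$. Then
$$\frac{\|\phi-p_0\|_2^2}m\le\frac{p_0(1-p_0)}m\le\frac{p(1-p)+|p-p_0|}m<2(p-p_0)^2=2\langle F,\phi-p_0\rangle^2 .$$
For $m=c_a/\gamma^2$ with $c_a$ small, this happens for at most a fraction $\beta$ of the instances.

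Let $h$ be the $\pm1$-valued classifier produced from these answers. For all but a fraction $(K^a+1)\beta=o(1)$ of the instances, every answer is valid and
$$|\mathbf E\,\sigma h|=|\langle F',h\rangle|\le2^{\ell+1}\theta\le0.2 .$$
The error of $h$ is then at least $0.4$. Averaging over the random bits completes the proof. □

## Appendix A: Proof of Lemma 2.3

We use Hoeffding's and Bernstein's inequalities and the standard net bounds (Vershynin, 2018, Chapters 2 and 4). The unit sphere of $\mathbb R^m$ has a $1/4$-net of at most $9^m$ points. Maximizing over such nets determines vector and operator norms up to a factor $2$.

For a fixed unit vector $y$ and a fixed vector $w$, the sum
$$y^TEw=\sum_{f,j}y_f\langle\zeta_f(j,\cdot),w(j,\cdot)\rangle$$
has independent centered terms. Hoeffding's inequality gives
$$\Pr\big[|y^TEw|>\lambda\|w\|\big]\le2e^{-\lambda^2/8}.\tag{A.1}$$
The same bound holds for $\langle\zeta_e,w\rangle$. The projection $\Pi$ has rank at most $q$ and is conditionally independent of $\zeta_e$. A net in its range gives the first bound in (2.1).

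Taking $w=\mu_e$ in (A.1), with a net for $y$, gives the second bound. Taking $w=S^Ty'$, with nets for $y$ and $y'$, and using $\|S\|^2\le n\Delta$, gives
$$\|ES^T\|\le C\sqrt{n\Delta(n+\ell)}.\tag{A.2}$$

Write $A^\circ$ for a matrix $A$ with its diagonal set to zero, so that $\|A^\circ\|\le2\|A\|$. For a unit vector $y$,
$$y^T(EE^T)^\circ y=\sum_{j\in I}\Big(\Big\|\sum_fy_f\zeta_f(j,\cdot)\Big\|^2-\sum_fy_f^2\|\zeta_f(j,\cdot)\|^2\Big).$$
The summands are independent and centered. In each, the first part is a sum of at most $2^d$ squares of variables of bounded sub-Gaussian norm, and the second part is at most $4$. So the summands have bounded sub-exponential norm. Bernstein's inequality and a net give
$$\|(EE^T)^\circ\|\le C\big(\sqrt{K(n+\ell)}+n+\ell\big).\tag{A.3}$$
Each of these estimates fails with probability at most $2e^{-\ell}$.

The diagonal entries of $EE^T$ are at most $4K$, so (A.3) gives the third bound in (2.1). Finally,
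$$H-SS^T=(EE^T)^\circ+(ES^T+SE^T)^\circ-\mathrm{diag}(SS^T).$$
The last matrix has norm at most $\Delta$, so (A.2) and (A.3) give (2.2). □

## Appendix B: Proof of Lemma 4.1

For a vertex set $U$, let $e(U)$ be the number of edges leaving it. There is an absolute constant $\alpha>0$ such that, for every large even $M$, some cubic graph on $M$ vertices has $e(U)\ge\alpha|U|$ whenever $|U|\le M/2$ (Bollobás, 1988). Fix such a graph.

Identify a configuration with its set $U$ of negative spins. Put $\varepsilon=3^{-103}$, and for $h\ge0$ let
$$w_h(U)=\varepsilon^{e(U)/\alpha}e^{-h|U|}.$$
Let $\mu_h$ be the Ising measure proportional to $w_h$. Call $U$ *admissible* if each of its connected components has at most $M/2$ vertices. The weight is multiplicative over components, so admissible sets satisfy $w_h(U)\le\varepsilon^{|U|}$. Let $\nu_h$ be $\mu_h$ conditioned on admissibility. We take $\nu=\nu_0$ and $\mu_+=\mu_{h_*}$, where $h_*=4\log M/M$.

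*Parts 3 and 4.* We prove these for every $\nu_h$. The probability that a given set $W$ is a union of components of $U$ is at most $\varepsilon^{|W|}$. Indeed, deleting $W$ is injective, preserves admissibility, and divides the weight by $w_h(W)$. A vertex lies in at most $9^i$ connected sets of size $i$, as one sees by walking around a spanning tree. Hence $\Pr[a\in U]\le\sum_{i\ge1}(9\varepsilon)^i\le1/4$, which is part 3.

Now take independent copies $U,U'$. Summing over the possible values of $W\cap U$ and $W\cap U'$, we see that a given $W$ is a component of $U\cup U'$ with probability at most $(3\varepsilon)^{|W|}$. So the component of $a$ in $U\cup U'$, taken to be empty if $a\notin U\cup U'$, contains an argument of $F$ with probability at most
$$\sum_{i>\ell}(27\varepsilon)^i\le C3^{-100\ell}.$$
On the complementary event, exchange $U$ and $U'$ inside that component. This involution preserves admissibility and the product weight. It reverses the sign of $(x_a-x'_a)(F(x)-F(x'))$. The expectation of this product is $2\,\mathrm{Cov}(x_a,F)$, so part 4 follows.

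Summing covariances also gives $\mathrm{Var}_{\nu_h}|U|\le CM$ for all $h\ge0$.

*Parts 1 and 2.* Call $U$ *small* if $|U|<M/4$. Small sets are admissible and have total weight at least $1$. The other admissible sets have total weight at most $2^M\varepsilon^{M/4}\le e^{-M}$. By expansion, the same bound holds for the sets with $M/4\le|U|\le3M/4$. The sets with $|U|>3M/4$ are the complements of small sets.

For $h=0$, complementation preserves weights, and part 1 follows. For $h=h_*$, a set with $|U|>3M/4$ has $w_h(U)\le e^{-hM/2}w_h(U^c)$. Hence
$$\mathrm{TV}(\mu_{h_*},\nu_{h_*})\le2e^{-M}+M^{-2}\le3/M^2 .$$
The logarithm of the normalizing sum of $\nu_h$ has second derivative $\mathrm{Var}_{\nu_h}|U|$ in $h$. By Taylor's theorem,
$$\mathrm{KL}(\nu_0\,\|\,\nu_{h_*})\le Ch_*^2M\le C\log^2M/M.$$
Pinsker's inequality for $n$ copies gives part 2. □
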